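# Mechanism Design via Parity Discounts for Value Maximizers: Beyond Half of the First-Best Revenue

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a platform that sells divisible items to value maximizers whose valuations are public and whose budgets and Return-on-Spend (RoS) targets are private. The market-clearing mechanism of Liu, Shen, and Wang (2026) is incentive compatible and earns half of the first-best revenue, and this factor is tight for their mechanism.

We show that one half is not the limit of incentive-compatible design. Our *parity-discount mechanism* is deterministic, incentive compatible, and individually rational, and it earns at least $0.509$ of the first-best revenue on every instance. The guarantee holds for any number of buyers and items, without a large-market assumption. We also prove two limits: (1) a non-bossy mechanism for $n$ buyers cannot guarantee more than $n/(2n-1)$, which tends to $1/2$; and (2) no incentive-compatible, individually rational mechanism in this model guarantees $0.72$.

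## 1 Introduction

An advertiser who uses auto-bidding tells the platform how much she can spend and what return she requires. The platform can estimate her values from data, but it must elicit these two constraints. How much revenue does it lose by having to make truthful reporting optimal?

Liu, Shen, and Wang (2026) prove that it loses at most half. They compute market-clearing prices from an extended Eisenberg-Gale program, show that the resulting mechanism is incentive compatible, and establish a tight $\frac12$-approximation of the first-best revenue. To our knowledge, no larger constant is known for this model.

A simple market explains the factor. One item is for sale. Many small buyers, with total budget $1$, would spend their budgets on tiny shares, and one further buyer will pay $1$ per unit. The first-best revenue is close to $2$, but at the clearing price the small buyers take the whole item and pay $1$. The seller would like to give them less. However, each of them can imitate a buyer with the same budget and a tight RoS target, who pays only in proportion to what she receives.

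We run a market on reduced budgets, which frees some supply. Buyers with tight targets then need discounted offers, and providing these raises three difficulties:

- Every buyer must find a discount near the quantity she wants, whatever the others report.
- The discounts claimed at any one profile must fit into the supply, although no buyer's menu may depend on her own report.
- With many items, the reports determine which buyers compete with each other.

We group budgets into geometric levels and pair consecutive levels. A coarse market, which sees only the pairs, splits the buyers into two classes by a maximum cut. A parity rule then discounts exactly one level in each pair. At every profile, the buyers whose discounts require extra supply all belong to the same class, so a small reserve covers them.

### 1.1 Main Results

1. We construct a deterministic mechanism that is feasible, incentive compatible, and individually rational (see Theorem 1). It earns at least $0.509$ of the first-best revenue on every instance (see Theorem 2). This improves Theorem 3 of Liu, Shen, and Wang with the same utilities, incentive notion, and benchmark, and without their competitive-market assumption.

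2. We show that any constant above $\frac12$ that holds for all $n$ requires a *bossy* mechanism, in which a buyer can change the values of others without changing her own (see Theorem 3).

3. We show that $0.72$ is unattainable, even with two buyers and one item (see Theorem 4). The optimal constant therefore lies in $[0.509,\,0.72]$; we do not determine it.

### 1.2 Related Work

**Mechanism design for value maximizers.** Balseiro et al. (2021, 2022) study Bayesian revenue maximization without budgets or with public budgets. Xing et al. (2023) characterize truthful allocation rules when both constraints are private. Lu, Xu, and Zhang (2023) approximate the first-best revenue in several settings, including ones with private valuations. Alimohammadi, Mehta, and Perlroth (2023) study the incentive to misreport constraints in standard auctions. The closest work is that of Liu, Shen, and Wang (2026), whose model we adopt.

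**Pacing equilibria and liquid welfare.** The first-best revenue equals the optimal liquid welfare of Dobzinski and Paes Leme (2014), once values are divided by RoS targets. Caragiannis, Ipsen, and Skoulakis (2026) show that first-price pacing earns half of this benchmark and that one unit price per item cannot do better. Afiouni and Kroer (2026) obtain the same tight factor for bid-maximizing pay-your-bid mechanisms. Better factors are known in other settings. Lu and Xiao (2015) treat one item with public budgets and quasi-linear buyers. Liaw, Mehta, and Zhu (2024) bound the price of anarchy of smoothed first-price auctions by $1.8$ for two bidders, and by $2$ for any number.

Our existence proof follows the maximal-multiplier argument of Conitzer et al. (2022). Discounting a bid according to the bidder's share is familiar from proportional allocation (Johari and Tsitsiklis, 2004). Theorem 3 adapts to truthful mechanisms the $2-1/n$ price-of-anarchy lower bound of Caragiannis and Voudouris (2018).

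**Derandomization by hat puzzles.** Aggarwal et al. (2011) introduced hat-guessing strategies as a substitute for random bits in auctions; see also Ben-Zwi, Newman, and Wolfovitz (2015). Our parity rule is the folklore sum-modulo-two strategy, and we also use the standard local optimality of a maximum cut. Our contribution is to make such a strategy respect the supply of many different items at every report profile. The proofs below are self-contained.

## 2 Preliminaries

A seller has one unit of each of $m$ divisible items and faces $n$ buyers.

### 2.1 Valuations and Financial Constraints

Buyer $i$ has a public value $v_{ij}\ge0$ per unit of item $j$. Her private type consists of a budget $\lambda_i\in[0,\infty)$ and an RoS target $\tau_i\in[1,\infty)$. We call $c_i=1/\tau_i$ her *cap*. The most she can pay for total value $U$ is
$$\ell_i(U)=\min\{\lambda_i,\;c_iU\}.$$
If she receives value $U$ and pays $t$, her utility is $U$ when $t\le \ell_i(U)$ and $-\infty$ otherwise.

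### 2.2 Mechanisms and Incentives

An allocation is a matrix $x\ge0$ with $\sum_i x_{ij}\le1$ for every $j$. It gives buyer $i$ the value $\sum_jv_{ij}x_{ij}$. A mechanism maps the public valuations and the reported types to an allocation and payments $t_i\ge0$.

**Definition 1 (Incentive Compatibility and Individual Rationality).** A mechanism is *incentive compatible* (IC) if truthful reporting maximizes each buyer's utility for all reports of the others. It is *individually rational* (IR) if a truthful buyer always has nonnegative utility.

### 2.3 First-Best Revenue

**Definition 2 (First-Best Revenue).** The benchmark is
$$\mathrm{Rev}^{FB}=\max_x\ \sum_i\ell_i\Big(\sum_jv_{ij}x_{ij}\Big),$$
where $x$ ranges over all allocations. It bounds the revenue of every IR mechanism.

## 3 The Damped Market and the Parity-Discount Mechanism

Our mechanism first removes buyers who report budget zero or value no item. They receive and pay nothing. It also removes items that no remaining buyer values. Neither step changes $\mathrm{Rev}^{FB}$, and we assume in this section that both have been performed.

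Fix the constants
$$r=1.14,\qquad \kappa=0.912,\qquad \rho=0.509,\qquad C=\tfrac{1+\sqrt2}{2}.$$
They satisfy
$$\frac{2(1-\kappa)}{\kappa C}\ge r(r-1),\qquad (1-\rho)r\kappa\ge\rho,\qquad \kappa r^{-3}\ge\rho C,\qquad r^{-4}\ge\rho. \tag{1}$$
Indeed, the left sides exceed $0.1598$, $0.5104$, $0.6155$, and $0.592$, while the right sides are at most $0.1596$, $0.509$, $0.6145$, and $0.509$. Since $4C(C-1)=1$, we also have
$$1+s\le C(1+s^2)\qquad\text{for all real } s. \tag{2}$$

A fraction $\kappa$ of each item goes to a market, and the remaining fraction $1-\kappa$ is the *reserve*.

### 3.1 The Damped Market

Given multipliers $w\in(0,\infty)^n$, buyer $i$ bids $w_iv_{ij}$ on item $j$. Define the price $p_j(w)>0$ and the shares $x_{ij}(w)$ by
$$x_{ij}(w)=\sqrt{\Big(\frac{w_iv_{ij}}{p_j(w)}-1\Big)^{+}},\qquad \sum_i x_{ij}(w)=1.$$
As a function of the price, the sum of the square roots is continuous, falls from $\infty$ to $0$, and is strictly decreasing while positive. Hence the price exists and is unique. By construction,
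$$w_iv_{ij}\le p_j(1+x_{ij}^2),\quad\text{with equality if }x_{ij}>0. \tag{3}$$
Thus a large share requires a bid well above the price, which is why we call the market damped. Buyer $i$'s market value and notional spending are
$$V_i(w)=\kappa\sum_jv_{ij}x_{ij},\qquad S_i(w)=\kappa\sum_jp_jx_{ij}=\kappa w_i\sum_jv_{ij}\frac{x_{ij}}{1+x_{ij}^2}. \tag{4}$$
In particular, $S_i(w)\le w_iV_i(w)$.

**Definition 3 (Damped Equilibrium).** Given *allowances* $A_i\in(0,\infty]$ and caps $c_i\in(0,\infty)$, an *equilibrium* is a vector $w\in(0,\infty)^n$ such that, for every $i$, we have $w_i\le c_i$ and $S_i(w)\le A_i$, with equality in at least one of the two.

**Lemma 1 (Existence and Comparison).** *Every pair $(A,c)$ has a unique equilibrium. Let $w,w'$ be the equilibria of $(A,c)$ and $(A',c')$. If $A'\le\gamma A$ and $c'\le\gamma c$ for some $\gamma>0$, then $w'\le\gamma w$.*

Now fix a buyer $i$ and the allowances and caps of the others. For $\alpha>0$, let $w(\alpha)$ be the equilibrium in which $i$ has allowance $\infty$ and cap $\alpha$, so that $w_i(\alpha)=\alpha$. Her *supply curves* are
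$$F(\alpha)=V_i(w(\alpha)),\qquad S(\alpha)=S_i(w(\alpha)),\qquad M(\alpha)=\alpha F(\alpha).$$

**Lemma 2 (Supply Curves).** *The functions $F,S,M$ are continuous and nondecreasing, and $S\le M$. Each of $S$ and $M$ takes every positive value exactly once. If $i$ has a finite allowance $A_i$ and cap $c_i$, the equilibrium is $w(\min\{c_i,S^{-1}(A_i)\})$.*

All sufficiently large caps therefore give the same equilibrium. We call it the equilibrium with $i$ *uncapped*.

### 3.2 Sharing the Reserve

Given $w$, form a graph on the buyers with edge weights
$$W_{ih}=\sum_jp_j(w)\,x_{ij}(w)\,x_{hj}(w)\qquad(i\ne h).$$
Let $\chi(w)\in\{0,1\}^n$ be the lexicographically first coloring that maximizes the weight of edges between the two colors. Define
$$y_{ij}(w)=\sum_{h:\,\chi_h(w)=\chi_i(w)}x_{hj}(w),\qquad z_{ij}(w)=\frac{x_{ij}(w)}{y_{ij}(w)},$$
with $z_{ij}=0$ when $x_{ij}=0$. Within either color class, the shares $z_{ij}$ of each item sum to at most $1$. So either class can divide the whole reserve according to $z$.

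**Lemma 3 (Value of the Reserve).** *For every $w$ and every buyer $i$,*
$$(1-\kappa)\sum_jv_{ij}z_{ij}(w)\ \ge\ r(r-1)\,\frac{S_i(w)}{w_i}.$$

Informally, the cut roughly doubles the value of a buyer with small shares, because at least half of her competition has the other color. A buyer with large shares gains less from the cut, but damping has already made her spending small relative to her value.

### 3.3 The Parity-Discount Mechanism

All types in this construction are the reported ones. The *level* of buyer $i$ is $k_i=\lfloor\log_r\lambda_i\rfloor\in\mathbb Z$. We use two markets, both with the reported caps:

- The *main market* has allowances $A_i=r^{k_i-1}$ and equilibrium $w$.
- The *coarse market* has allowances $\underline A_i=r^{2\lfloor k_i/2\rfloor-1}$ and equilibrium $\underline w$.

By these definitions and Lemma 1,
$$rA_i\le\lambda_i,\qquad A_i/r\le\underline A_i\le A_i,\qquad \underline w\le w. \tag{5}$$

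**Definition 4 (Open Levels).** For a buyer $i$ and $k\in\mathbb Z$, let $\underline w^{i,k}$ be the equilibrium of the coarse market when $i$ is uncapped and her allowance is replaced by $r^{2\lfloor k/2\rfloor-1}$. Level $k$ is *open* for $i$ if
$$\chi_i(\underline w^{i,k})\equiv k+\sum_{h\ne i}k_h\pmod 2 .$$

For every integer $q$ we have $\underline w^{i,2q}=\underline w^{i,2q+1}$, so exactly one of $2q$ and $2q+1$ is open. Consequently,
$$\text{any three consecutive levels include one that is open for } i. \tag{6}$$

**Definition 5 (Menu).** Let $F,S,M$ be the supply curves of $i$ against the other buyers of the main market. Her menu consists of the following pairs $(U,P)$ of a value and a list price:

- the *null offer* $(0,0)$;
- a *regular offer* $\big(F(\alpha),\max\{M(\alpha),r^k\}\big)$ for every $k\in\mathbb Z$ and $\alpha>0$ with $S(\alpha)\le r^{k-1}$;
- a *discounted offer* $\big(F(\alpha),r^k\big)$, where $\alpha=M^{-1}(r^k)$, for every open level $k$.

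We call $(k,\alpha)$ the parameters of a non-null offer. An offer is *affordable* if $P\le\ell_i(U)$.

The menu of buyer $i$ depends only on the valuations and the other buyers' reports.

**Lemma 4 (Best Affordable Offer).** *Every affordable non-null offer has $k\le k_i$ and $\alpha\le c_i$. Among the affordable offers there is one of largest value.*

Let $U_i$ be this largest value. Put $e=\big(\sum_hk_h\big)\bmod 2$, and give the reserve to color $e$ of the coarse market:
$$\bar x_{ij}=\kappa\,x_{ij}(w)+(1-\kappa)\,z_{ij}(\underline w)\,\mathbf 1\{\chi_i(\underline w)=e\}.$$

**Lemma 5 (Feasibility).** *The matrix $\bar x$ is an allocation, and $\sum_jv_{ij}\bar x_{ij}\ge U_i$ for every buyer $i$.*

The reason is that a buyer needs the reserve only if she takes the discount at her own level and her cap is slack in the main market. Her cap is then slack in the coarse market too, so her menu was computed from the actual coloring. The parity rule forces her color to be $e$.

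**Definition 6 (Parity-Discount Mechanism).**

- **Allocation Rule:** Buyer $i$ receives the bundle $\bar x_{i,\cdot}$, scaled down to have value exactly $U_i$.
- **Payment Rule:** She pays $t_i=\ell_i(U_i)$.

**Theorem 1 (Incentive Compatibility).** *The parity-discount mechanism is deterministic, feasible, IC, and IR.*

### 3.4 Revenue Guarantee of the Parity-Discount Mechanism

Let $\mathcal B=\{i:t_i=\lambda_i\}$ be the set of buyers who exhaust their budgets, and let $\mathcal R$ contain the others. By (6), a buyer in $\mathcal R$ can afford a discounted offer close to her market value.

**Lemma 6 (Payments of RoS-Constrained Buyers).** *For every $i\in\mathcal R$,*
$$t_i\ \ge\ r^{-3}w_iV_i(w)+\rho\lambda_i\Big(1-\frac{w_i}{c_i}\Big).$$

This leads to the main theorem.

**Theorem 2 (Revenue Guarantee).** *For all $n$ and $m$, all valuations, and all type profiles, the revenue of the parity-discount mechanism satisfies*
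$$\mathrm{Rev}\ \ge\ 0.509\cdot\mathrm{Rev}^{FB}.$$

The gain over $\frac12$ comes from $r\kappa>1$. A buyer in $\mathcal B$ pays at least $r$ times her notional spending, while the reserve shrinks the market only by the factor $\kappa$. The reserve can be this small because it serves one color at a time.

**Remark 1 (Scope).** The payment rule uses the model's assumption that buyers are indifferent among payments that meet their constraints. The mechanism solves a maximum-cut problem, and we make no claim of polynomial running time or of an online implementation.

## 4 Limits of Incentive-Compatible Mechanisms

**Definition 7 (Non-Bossiness).** A mechanism is *non-bossy* if any change in one buyer's report that preserves her received value also preserves the received value of every other buyer.

The parity rule lets one buyer's level affect all the other menus. The next theorem shows that some bossiness is unavoidable.

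**Theorem 3 (Barrier for Non-Bossy Mechanisms).** *No non-bossy IC and IR mechanism for $n$ buyers guarantees more than $\frac{n}{2n-1}$ of the first-best revenue, even for one item.*

Bossy mechanisms also remain bounded away from the first best.

**Theorem 4 (General Upper Bound).** *No IC and IR mechanism, as defined in Section 2, guarantees $0.72$ of the first-best revenue, even for two buyers and one item.*

## 5 Appendix

### 5.1 Omitted Proofs of Section 3

#### 5.1.1 Proof of Lemma 1

By its definition, $p_j(w)$ is nondecreasing in $w$ and satisfies $p_j(\gamma w)=\gamma p_j(w)$. Thus $\gamma^{-1}w\le w'\le\gamma w$ implies $\gamma^{-1}p_j(w)\le p_j(w')\le\gamma p_j(w)$. Prices, shares, values, and spending are therefore continuous on $(0,\infty)^n$.

Suppose that $w'\le\gamma w$ and $w_i'=\gamma w_i$. Then $w_i'/p_j(w')\ge w_i/p_j(w)$, so $x_{ij}(w')\ge x_{ij}(w)$ for all $j$. The function $x/(1+x^2)$ is increasing on $[0,1]$. Hence (4) gives
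$$w'\le\gamma w,\ \ w_i'=\gamma w_i\quad\Longrightarrow\quad V_i(w')\ge V_i(w),\ \ S_i(w')\ge\gamma S_i(w). \tag{7}$$

*Existence.* For small $\varepsilon>0$, the compact set
$$K=\{w:\ \varepsilon\le w_i\le c_i\text{ and } S_i(w)\le A_i\text{ for all }i\}$$
contains $(\varepsilon,\dots,\varepsilon)$. Choose $w\in K$ maximizing $\sum_iw_i$. Suppose that $w_i<c_i$ and $S_i(w)<A_i$ for some $i$. A small increase in $w_i$ preserves these two inequalities. By (7) with $\gamma=1$, it does not increase any other buyer's spending. This contradicts maximality, so $w$ is an equilibrium.

*Comparison.* Let $w,w'$ be any equilibria of the two markets. Suppose that $\delta=\max_iw_i'/w_i$ exceeds $\gamma$, and let $i$ attain the maximum. Then $w_i\le\gamma c_i/\delta<c_i$, so $S_i(w)=A_i\in(0,\infty)$. By (7),
$$S_i(w')\ge\delta A_i>\gamma A_i\ge A_i',$$
a contradiction. Uniqueness follows by taking identical markets and $\gamma=1$. ∎

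#### 5.1.2 Proof of Lemma 2

For $\gamma\ge1$, Lemma 1 gives $w(\alpha)\le w(\gamma\alpha)\le\gamma w(\alpha)$. Hence $w(\alpha)$ is continuous in $\alpha$, and so are $F,S,M$. By (7),
$$F(\gamma\alpha)\ge F(\alpha),\qquad S(\gamma\alpha)\ge\gamma S(\alpha),\qquad M(\gamma\alpha)\ge\gamma M(\alpha).$$
So all three functions are nondecreasing, and $S$ and $M$ are strictly increasing where positive.

By (4), $S(\alpha)\le M(\alpha)\le\alpha\sum_jv_{ij}$, so both tend to $0$ as $\alpha\to0$. The other buyers have finite caps. For large $\alpha$, buyer $i$ is therefore the highest bidder on an item she values and has a positive share of it. Thus $S$ and $M$ are eventually positive, and by the display they tend to infinity. Each takes every positive value exactly once.

Finally, let $\alpha^*=\min\{c_i,S^{-1}(A_i)\}$. At $w(\alpha^*)$, both constraints of buyer $i$ hold and one is tight. The conditions for the other buyers hold by the definition of $w(\alpha^*)$. It is therefore the equilibrium. ∎

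#### 5.1.3 Proof of Lemma 3

We may assume $S_i(w)>0$. Draw an item $j$ with probability $\kappa p_jx_{ij}/S_i(w)$, and put $X=x_{ij}$, $Y=y_{ij}$, and $s=\mathbb E X$. Note that $Y\ge X>0$.

Recoloring $i$ cannot increase the weight of the cut. Hence her edges to her own class weigh at most as much as her edges to the other class:
$$\sum_jp_jx_{ij}(y_{ij}-x_{ij})\le\sum_jp_jx_{ij}(1-y_{ij}).$$
Equivalently, $\mathbb EY\le(1+s)/2$. The Cauchy-Schwarz inequality gives $\mathbb E[1/Y]\ge1/\mathbb EY$ and $\mathbb E[X^2/Y]\ge s^2/\mathbb EY$. Using (3) and then (2), we obtain
$$w_i\sum_jv_{ij}z_{ij}=\frac{S_i(w)}{\kappa}\,\mathbb E\Big[\frac{1+X^2}{Y}\Big]\ge\frac{S_i(w)}{\kappa}\cdot\frac{2(1+s^2)}{1+s}\ge\frac{2S_i(w)}{\kappa C}.$$
Multiply by $(1-\kappa)/w_i$ and apply the first inequality of (1). ∎

#### 5.1.4 Proof of Lemma 4

A non-null offer has $P\ge r^k>0$ and $P\ge\alpha F(\alpha)$. If it is affordable, then $r^k\le\lambda_i$, so $k\le k_i$. Moreover $P\le c_iF(\alpha)$, which forces $F(\alpha)>0$ and $\alpha\le c_i$.

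The null offer is affordable. It suffices to show that each of the other two kinds has a best affordable offer whenever it has an affordable one.

For discounted offers, the affordable levels are integers bounded by $k_i$. The largest such level gives the largest value.

For regular offers, take affordable parameters $(k^{(d)},\alpha^{(d)})_{d\ge1}$ such that $\alpha^{(d)}$ is nondecreasing and converges to the supremum $\alpha^*\le c_i$ of all affordable values of $\alpha$. Since $F(\alpha^{(1)})>0$, we have
$$0<S(\alpha^{(1)})\le r^{k^{(d)}-1}\le r^{k_i-1}.$$
The levels $k^{(d)}$ thus lie in a finite set, and some level $k$ occurs infinitely often. By continuity, $(k,\alpha^*)$ defines an affordable regular offer. It is best because $F$ is nondecreasing. ∎

#### 5.1.5 Proof of Lemma 5

For each item, the market shares sum to $1$ and the reserve shares of color $e$ sum to at most $1$. So $\bar x$ is an allocation.

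Fix a buyer $i$ whose best affordable offer is non-null, with parameters $(k,\alpha)$. Then $U_i=F(\alpha)$, and Lemma 4 gives $k\le k_i$ and $\alpha\le c_i$. By Lemma 2, her market bundle has value $V_i(w)=F(w_i)$. If $\alpha\le w_i$, this is already at least $U_i$.

Suppose that $\alpha>w_i$.

**Step 1: The offer is the discount at level $k_i$.** Since $w_i<c_i$, we have $S(w_i)=A_i$. By Lemma 2, $S(\alpha)>A_i=r^{k_i-1}$. A regular offer would satisfy $S(\alpha)\le r^{k-1}\le A_i$, so the offer is discounted. Then
$$r^k=M(\alpha)\ge S(\alpha)>r^{k_i-1}.$$
Hence $k=k_i$, and this level is open for $i$.

**Step 2: The buyer has color $e$.** By (5), $\underline w_i\le w_i<c_i$. Her cap is therefore slack in the coarse market, and $S_i(\underline w)=\underline A_i$. By Lemma 2, uncapping her leaves that equilibrium unchanged, so $\underline w=\underline w^{i,k_i}$. Since $k_i$ is open,
$$\chi_i(\underline w)\equiv k_i+\sum_{h\ne i}k_h\equiv e\pmod 2.$$

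**Step 3: The reserve suffices.** Her market value is at least $S_i(w)/w_i=A_i/w_i$. By Lemma 3 applied to $\underline w$, and by (5), her reserve value is at least
$$r(r-1)\frac{\underline A_i}{\underline w_i}\ge(r-1)\frac{A_i}{w_i}.$$
Adding the two gives
$$\sum_jv_{ij}\bar x_{ij}\ge\frac{rA_i}{w_i}=\frac{r^{k}}{w_i}>\frac{r^k}{\alpha}=F(\alpha)=U_i.\qquad∎$$

#### 5.1.6 Proof of Theorem 1

The construction uses no randomness. By Lemmas 4 and 5, it is well defined and feasible at every report profile. A truthful buyer pays $\ell_i(U_i)$, so IR holds.

For IC, fix the other reports, and let $\ell_i$ correspond to the true type of buyer $i$. Suppose that a misreport gives her value $U'>0$ at a payment $t'\le\ell_i(U')$. The value $U'$ comes from a non-null offer $(U',P')$ that is affordable for the reported type. The payment rule gives $t'\ge P'$, and so
$$0<P'\le t'\le\ell_i(U').$$
In particular, her true budget is positive, so she is not removed when she reports truthfully. Her menu is the same under both reports, and the offer $(U',P')$ is affordable for her true type. Truthful reporting therefore gives her value at least $U'$. Every other misreport yields utility $0$ or $-\infty$. ∎

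#### 5.1.7 Proof of Lemma 6

Let $i\in\mathcal R$, so that $t_i=c_iU_i<\lambda_i$. Write $M_i=w_iV_i(w)=M(w_i)$. If $M_i=0$, then $S_i(w)=0<A_i$, so $w_i=c_i$ and the claimed bound is $0$. Assume $M_i>0$.

**Step 1: $M_i<\lambda_i$.** Otherwise $\alpha=M^{-1}(\lambda_i)$ satisfies $\alpha\le w_i\le c_i$ and $S(\alpha)\le A_i=r^{k_i-1}$. The regular offer with parameters $(k_i,\alpha)$ then has list price
$$\max\{\lambda_i,r^{k_i}\}=\lambda_i=\alpha F(\alpha)\le c_iF(\alpha).$$
It is affordable, so $c_iU_i\ge\lambda_i$, a contradiction.

**Step 2: A nearby discount is affordable.** Put $q=\lfloor\log_rM_i\rfloor$. By (6), some $k\in\{q-2,q-1,q\}$ is open. Since $r^k\le M_i$, the parameter $\alpha=M^{-1}(r^k)$ is at most $w_i$. The list price satisfies $r^k<\lambda_i$ and $r^k=\alpha F(\alpha)\le c_iF(\alpha)$, so this discounted offer is affordable. With $\gamma=c_i/w_i\ge1$, we get
$$t_i\ge c_i\frac{r^k}{\alpha}\ge\gamma r^{q-2}\ge r^{-3}M_i+(\gamma-1)r^{q-2},$$
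where the last step uses $M_i<r^{q+1}$.

**Step 3: The second term.** If $\gamma=1$, we are done. Otherwise her cap is slack, so $M_i\ge S_i(w)=r^{k_i-1}$ and $q\ge k_i-1$. Since $\lambda_i<r^{k_i+1}$, the last inequality of (1) gives
$$r^{q-2}\ge r^{k_i-3}\ge r^{-4}\lambda_i\ge\rho\lambda_i .$$
The lemma follows from $\gamma-1\ge1-1/\gamma=1-w_i/c_i$. ∎

#### 5.1.8 Proof of Theorem 2

All prices and shares in this proof are those of the main equilibrium $w$.

We first bound the benchmark. A minimum of two numbers is at most any convex combination of them. So for every $U\ge0$,
$$\ell_i(U)\le\Big(1-\frac{w_i}{c_i}\Big)\lambda_i+w_iU .$$
Apply this to the buyers in $\mathcal R$, and use $\ell_i(U)\le\lambda_i$ for those in $\mathcal B$. By (3), every bid on item $j$ by a buyer in $\mathcal R$ is at most $p_j\big(1+\sum_{i\in\mathcal R}x_{ij}^2\big)$. Since each item has unit supply,
$$\mathrm{Rev}^{FB}\le\sum_{i\in\mathcal B}\lambda_i+\sum_{i\in\mathcal R}\Big(1-\frac{w_i}{c_i}\Big)\lambda_i+\sum_jp_j\Big(1+\sum_{i\in\mathcal R}x_{ij}^2\Big). \tag{8}$$

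For $i\in\mathcal B$, (5) gives $\lambda_i\ge rS_i(w)=r\kappa\sum_jp_jx_{ij}$. By the second inequality of (1),
$$t_i=\rho\lambda_i+(1-\rho)\lambda_i\ge\rho\lambda_i+\rho\sum_jp_jx_{ij}. \tag{9}$$

For $i\in\mathcal R$, we use (3), the third inequality of (1), and (2) to obtain
$$r^{-3}w_iV_i(w)=\kappa r^{-3}\sum_jp_jx_{ij}(1+x_{ij}^2)\ge\rho\sum_jp_jx_{ij}(1+x_{ij}).$$
Lemma 6 then gives
$$t_i\ge\rho\Big(1-\frac{w_i}{c_i}\Big)\lambda_i+\rho\sum_jp_j\big(x_{ij}+x_{ij}^2\big). \tag{10}$$

Sum (9) over $\mathcal B$ and (10) over $\mathcal R$. Because $\sum_ix_{ij}=1$ for every $j$, the right sides add up to exactly $\rho$ times the right side of (8). Hence $\mathrm{Rev}\ge\rho\,\mathrm{Rev}^{FB}$. ∎

### 5.2 Omitted Proofs of Section 4

Both proofs use one item that every buyer values at $1$, so a buyer's value equals her share.

**Lemma 7 (Replacement).** *Fix an IC and IR mechanism and the other buyers' reports. Suppose that a buyer with budget $1$ and cap $c\le1$ receives the share $x$. Then she also receives $x$ when her budget is $cx$ and her cap is $1$.*

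*Proof.* Let $x'$ be her new share. By IR, both the old and the new payment are at most $cx$. The old outcome thus meets the constraints of the new type, and IC gives $x'\ge x$. The new payment is then at most $cx\le\min\{1,cx'\}$. So the new outcome meets the constraints of the old type, and IC gives $x\ge x'$. ∎

#### 5.2.1 Proof of Theorem 3

Give every buyer budget $1$ and cap $\varepsilon\in(0,1)$. Let $x_1,\dots,x_n$ be their shares, with total $T\le1$, and relabel so that $x_n\le T/n$.

One at a time, change each buyer $i<n$ to have budget $\varepsilon x_i$ and cap $1$. By Lemma 7 and non-bossiness, no share changes. By IR, the revenue at the final profile is at most $\varepsilon T$.

At that profile, a seller who knows the types can give each $i<n$ the share $\varepsilon x_i$ and give the rest to buyer $n$. Hence
$$\mathrm{Rev}^{FB}\ge\varepsilon T(1-1/n)+\varepsilon(1-\varepsilon).$$
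The ratio of revenue to $\mathrm{Rev}^{FB}$ is at most
$$\frac{T}{T(1-1/n)+1-\varepsilon}\le\frac1{2-1/n-\varepsilon}.$$
Letting $\varepsilon\to0$ proves the theorem. ∎

#### 5.2.2 Proof of Theorem 4

Suppose that a mechanism guarantees $0.72$. Put $\varepsilon=10^{-3}$. Give both buyers budget $1$, with caps $c_1=1.4\varepsilon$ and $c_2=\varepsilon$, and let $x_1,x_2$ be their shares. The first-best revenue is $1.4\varepsilon$, so IR and the guarantee imply
$$x_1+x_2/1.4\ge0.72. \tag{11}$$

Starting from this profile, change only buyer $i$ to have budget $c_ix_i$ and cap $1$, and let $h$ be the other buyer. By Lemma 7, buyer $i$ still receives $x_i$, so the revenue is at most $c_ix_i+c_h(1-x_i)$. Giving her the share $c_ix_i\le1.4\varepsilon$ and the rest to $h$ shows that $\mathrm{Rev}^{FB}\ge c_ix_i+c_h(1-1.4\varepsilon)$. Therefore
$$c_ix_i+c_h(1-x_i)\ge0.72\,\big(c_ix_i+c_h(1-1.4\varepsilon)\big).$$

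For $i=1$, this reads $0.608\,x_1\le0.28+1.008\varepsilon$, so $x_1<0.463$. For $i=2$, it reads $1.12\,x_2\le0.392+1.008\varepsilon$, so $x_2<0.351$. Thus $x_1+x_2/1.4<0.714$, which contradicts (11). ∎
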